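# The Price of Sparse and Low-Rank Decisions in Online Convex Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponentiated updates attain a regret of $\mathcal O(\sqrt{T\ln d})$ over the $\ell_1$ ball and the nuclear ball, and they are paired with composite objectives to make the decisions sparse or of low rank. This paper determines when these two goals are compatible. We characterise the minimax regret of a player whose decisions have at most $k$ non-zero entries or singular values, against targets having at most $s\le k$. For non-smooth losses, the logarithmic rate is lost even if $k$ is proportional to $d$: a rank-one target already costs $\Theta(\sqrt{dT})$. For smooth losses, the price of sparsity grows like $T^{1/2}$ for $k=s$, grows like $T^{1/3}$ for $s<k\le 3s/2$, and stays bounded for $k\ge 2s$. The upper and lower bounds match in all parameters up to logarithmic factors. The last rate comes from a general theorem: mixing two points of an arbitrary non-convex subset of the ball recovers the convex rate up to an additive term. Among players making subexponentially many gradient queries, sampling from the exponentiated update is optimal.

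## 1 Introduction

Feature selection, multitask learning and the explanation of classifiers all ask for a solution with few active components. They lead to problems of the form

$$
\min_x\ l(x)\qquad \text{s.t.}\quad \|x\|_1\le 1,\quad \operatorname{rank}(x)\le k .
$$

For a vector, $\operatorname{rank}(x)$ counts the non-zero entries. For a $d\times d$ matrix, $\|\cdot\|_1$ is the nuclear norm. In practice, the last constraint is replaced by an $\ell_1$ or nuclear penalty, whose proximal step sets small components to zero.

We study the problem in online convex optimisation (**OCO**). A player picks $x_t$ of rank at most $k$, then observes a convex loss $l_t$ and pays $l_t(x_t)$. The regret against targets of rank at most $s\le k$ is

$$
\mathcal R_{1:T}=\sum_{t=1}^T l_t(x_t)-\min_{\|u\|_1\le1,\ \operatorname{rank}(u)\le s}\ \sum_{t=1}^T l_t(u).
$$

Without the constraint on $x_t$, the exponentiated gradient (**EG**) family guarantees $\mathcal O(\sqrt{T\ln d})$ for gradients bounded in the maximum or spectral norm. Shao et al. (2022) designed exponentiated updates with closed-form $\ell_1$ and nuclear proximal steps, aiming at this rate together with sparse decisions. Their theorems bound the regret, but not the sparsity. For linear losses, sampling a single component of the iterate achieves both goals. For general convex losses, this leaves the question of whether any algorithm does.

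This paper answers the question. Let $H=s\ln(d/k)$ for vectors and $H=sd$ for matrices, and let $k$ be at most a small constant times $d$. We show that the minimax regret is the unconstrained regret plus a price. For $T\ge H$ and smoothness constant $L\le k$, the price has the following order.

| Losses | Restriction on the player | Price |
|---|---|---|
| non-smooth | any $k\ge s$ | $\sqrt{HT}$ |
| $L$-smooth | $k=s$ | $(L/k)\,H^{1/2}T^{1/2}$ |
| $L$-smooth | $k=3s/2$ | $(L/k)\,H^{2/3}T^{1/3}$ |
| $L$-smooth | $k\ge 2s$ | $(L/k)\,H$ |
| $L$-smooth | a budget of $e^{H/20}\ge T$ gradient queries | $(L/k)\,T$ |

The first and last rows are tight up to constants, and the others up to logarithmic factors.

The first row rules out every algorithm, whatever its regulariser or running time. To compete with a rank-one matrix, decisions of rank proportional to $d$ are no better, up to a constant, than decisions of rank one. Smoothness changes this. For $1$-smooth losses and rank-one targets, rank-one decisions still cost $\Theta(\sqrt{dT})$, whereas rank-two decisions cost $\mathcal O(\sqrt{T\ln d}+d\ln^4T)$.

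Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 states the main theorem and the bounds behind it. Section 5 derives results for first-order, stochastic and regularised optimisation, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

Truncated gradient (Langford et al., 2009), regularised dual averaging (Xiao, 2010) and composite mirror descent (Duchi et al., 2010) promote sparse decisions by thresholding. A logarithmic dependence on $d$ is attained by **EG** (Kivinen & Warmuth, 1997), by $p$-norm algorithms (Kakade et al., 2012), and by the interpolations of Ghai et al. (2020) and Shao et al. (2022). These regret bounds impose no limit on the support. Foster et al. (2016) limit the number of observed features in online regression, which restricts the feedback as well.

Maurey's sampling argument and the Frank–Wolfe method give $k$-sparse points with error $\mathcal O(L/k)$, and this is optimal against dense targets (Shalev-Shwartz et al., 2010; Jaggi, 2013). Those lower bounds concern approximation and do not apply when the target itself is sparse. For sparse targets, the known guarantees and barriers involve growth conditions or restricted condition numbers (Axiotis & Sviridenko, 2021; Garber, 2025; Lin et al., 2026). We assume no lower bound on the curvature.

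The closest lower bound is due to Feldman (2016), who uses losses indexed by a packing to show that empirical risk minimisation over the $\ell_1$ ball can need $\Omega(d)$ samples. To cover every algorithm with sparse outputs, we must also prevent the player from gaining by averaging packing points. We do so with the $\ell_1$ restricted isometry property of expanders (Berinde et al., 2008), whose proof we adapt to projections and the nuclear norm.

The closest upper bound is due to Carmon et al. (2023), who analyse empirical risk minimisation over a convex set by splitting the loss into a tangent and a non-negative remainder. Their argument uses first-order optimality, which is unavailable over a non-convex set. We replace the tangent by a sequence of secants. The idea of mixing two points comes from the star algorithm (Audibert, 2007; Liang et al., 2015), where it relies on the strong convexity of the square loss. We also use minimax duality (Abernethy et al., 2009), the self-bounding property of smooth functions (Srebro et al., 2010), and chaining along Maurey samples (Rudelson & Vershynin, 2008).

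## 3 Preliminary

The space $\mathbb X$ is $\mathbb R^d$ or $\mathbb R^{d,d}$. We identify vectors with diagonal matrices, so that one notation covers both cases. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the nuclear, Frobenius and spectral norms, and $\|x\|_{(K)}$ for the sum of the $K$ largest singular values. A *projection* is an orthogonal projection matrix in $\mathbb X$. The projection onto the column space of $x$ is denoted by $R_x$. Let

$$
\mathcal K=\{x\in\mathbb X:\|x\|_1\le1\},\qquad \mathcal K_k=\{x\in\mathcal K:\operatorname{rank}(x)\le k\}.
$$

A function $p:\mathbb X\to\mathbb R$ is *$M$-smooth* if $\|\nabla p(x)-\nabla p(y)\|_\infty\le M\|x-y\|_1$ for all $x,y$. For $L\in(0,\infty]$, the class $\mathcal F_L$ consists of the convex functions on $\mathbb X$ that are $1$-Lipschitz with respect to $\|\cdot\|_1$ and, if $L<\infty$, $L$-smooth. Other radii and Lipschitz constants follow by rescaling.

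A player may randomise and sees the whole function $l_t$ after round $t$. The minimax regret is

$$
\mathcal V_T=\inf_{\text{players with }x_t\in\mathcal K_k}\ \sup_{l_1,\dots,l_T\in\mathcal F_L}\mathbb E[\mathcal R_{1:T}].
$$

We use the abbreviations

$$
(h,H)=\begin{cases}(\ln d,\ s\ln(d/k)),&\mathbb X=\mathbb R^d,\\ (d,\ sd),&\mathbb X=\mathbb R^{d,d},\end{cases}
$$

$$
\Lambda=\ln(eT),\qquad \delta=\min\{1,L/k\},\qquad \mathcal D_T=\min\{T,\sqrt{T\ln d}\}.
$$

The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $1\le s\le k\le c_0d$ for a sufficiently small absolute constant $c_0$. In particular, $H\ge s$, and $H$ exceeds any prescribed absolute constant.

Besides textbook inequalities, we need three known facts.

**(F1)** There is a deterministic online algorithm with iterates $y_t\in\mathcal K$ such that $\sum_t\langle g_t,y_t-u\rangle\le C\sqrt{T\ln(2d)}$ for all $u\in\mathcal K$ and all sequences with $\|g_t\|_\infty\le1$ (Kakade et al., 2012; Shao et al., 2022, Theorems 2 and 5).

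**(F2)** Exponential weights over $M$ experts with losses in $[-1,1]$ have expected regret at most $C\sqrt{T\ln M}$ (Cesa-Bianchi & Lugosi, 2006).

**(F3)** The expected minimum of $N\ge2$ independent $\mathrm{Bin}(n,\frac12)$ variables is at most $\frac n2-c\min\{n,\sqrt{n\ln N}\}$. This is the standard estimate behind the lower bound for expert advice (see Orabona & Pál, 2015).

## 4 Algorithms and Analysis

Define the price of sparsity as

$$
\mathcal P_T=\min\Big\{\delta T,\ \delta\sqrt{HT},\ \frac{LH}{k}+\Gamma\Big\},\qquad
\Gamma=\begin{cases}\infty,&k=s,\\[2pt] \Big(\dfrac{\delta^2H^2LT}{k-s}\Big)^{1/3},&s<k<2s,\\[6pt] 0,&k\ge2s.\end{cases}
$$

**Theorem 1.** *Let $1\le s\le k\le c_0d$ and $T\ge1$.*

1. *For $L=\infty$,*
$$
c\min\{T,\sqrt{T(H+\ln d)}\}\le\mathcal V_T\le C\min\{T,\sqrt{T(H+\ln d)}\}.
$$
2. *For $L<\infty$ and $k\notin(3s/2,2s)$,*
$$
c\,(\mathcal D_T+\mathcal P_T)\le\mathcal V_T\le C\Big(\mathcal D_T+\frac{sh}{H}\Lambda^4\,\mathcal P_T\Big).
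$$

The factor $sh/H$ equals $1$ for matrices and is at most $\ln d$ for vectors. For $3s/2<k<2s$, the upper bound still holds, and the lower bound holds with $\Gamma$ replaced by $0$.

### 4.1 Upper Bounds

The simplest algorithm sparsifies the exponentiated update. By the singular value decomposition, each $y\in\mathcal K$ is the mean of a random element of $\mathcal K_1$. Given the iterate $y_t$ of (F1), draw $k$ independent such elements $\zeta_1,\dots,\zeta_k$ and set

$$
x_t=\frac1k\sum_{i=1}^k\zeta_i,\qquad g_t=\nabla l_t(x_t). \tag{1}
$$

**Proposition 1.** *For $L<\infty$, rule (1) has expected regret at most $C\sqrt{T\ln d}+4LT/k$.*

Without smoothness, one can search over supports or subspaces.

**Theorem 2.** *For every $L$, we have $\mathcal V_T\le C\sqrt{T(H+\ln d)}$.*

To improve on both bounds, we pass to the dual game. Let $(l_1,\dots,l_T)$ be random with finite support in $\mathcal F_L^T$. A bar over a quantity with index $t$ denotes its expectation given $l_1,\dots,l_{t-1}$. Such a quantity is *adapted* if it is determined by $l_1,\dots,l_t$, and *predictable* if it is determined by $l_1,\dots,l_{t-1}$.

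**Lemma 1.** *Let $\mathcal X,\mathcal U\subseteq\mathcal K$ be non-empty compact sets, let $r_1,\dots,r_T$ be known continuous functions on $\mathcal K$, and put $f_t=l_t+r_t$. Suppose that every finitely supported distribution on $\mathcal F_L^T$ satisfies*

$$
\mathbb E\max_{u\in\mathcal U}\sum_{t=1}^T\Big(\min_{x\in\mathcal X}\bar f_t(x)-f_t(u)\Big)\le B .
$$

*Then some player with decisions in $\mathcal X$ has expected regret at most $B+1$ against $\mathcal U$ on every sequence of losses $f_t$.*

The next lemma controls non-negative smooth functions uniformly over the whole ball. It needs no convexity, and its complexity term is the entropy $h$ of a single rank-one component.

**Lemma 2.** *Let $p_t:\mathbb X\to[0,\infty)$ be adapted $M$-smooth functions, each vanishing somewhere in $\mathcal K$. For $\gamma\in(0,1]$,*

$$
\mathbb E\sup_{u\in\mathcal K}\sum_{t=1}^T\big((1-\gamma)\bar p_t(u)-p_t(u)\big)\le \frac{CMh\Lambda^3}{\gamma}.
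$$

Given predictable base points $z_t\in\mathcal K$ and $\tau\in(0,1]$, define the secant and tangent models

$$
l_t^{\tau}(u)=l_t(z_t)+\frac{l_t(z_t+\tau(u-z_t))-l_t(z_t)}{\tau},\qquad
l_t^0(u)=l_t(z_t)+\langle\nabla l_t(z_t),u-z_t\rangle .
$$

By convexity, $l_t^\tau(u)$ is non-decreasing in $\tau$, and $l_t^1=l_t$. The gap between two secants pays for the fluctuations of the non-linear part of the loss.

**Lemma 3.** *Let $L<\infty$, $\tau\in(0,\frac12]$ and $\gamma\in(0,1]$. Then*

$$
\mathbb E\sup_{u\in\mathcal K}\sum_{t=1}^T\big(\gamma\bar l_t^{\tau}+(1-\gamma)\bar l_t^{2\tau}-l_t^{2\tau}\big)(u)\le C\sqrt{T\ln d}+\frac{C\tau Lh\Lambda^4}{\gamma}.
$$

Combining Lemma 3 with Frank–Wolfe stepsizes gives a theorem for composite objectives and arbitrary sets of targets.

**Theorem 3.** *Let $\mathcal U\subseteq\mathcal K$ be any non-empty compact set, let $m\ge2$ and $L<\infty$, and let $r_1,\dots,r_T$ be known continuous convex functions on $\mathcal K$. There is a player whose decisions are convex combinations of at most $m$ points of $\mathcal U$ such that, for all $l_t\in\mathcal F_L$ and $f_t=l_t+r_t$,*

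$$
\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal U}\sum_{t=1}^Tf_t(u)\le C\sqrt{T\ln d}+\frac{CLh\Lambda^4}{m}.
$$

The leading term depends on neither $L$ nor $\mathcal U$. If $k<2s$, two targets need not fit into one decision, and the second must be sampled.

**Theorem 4.** *Let $L<\infty$. Then*

$$
\mathcal V_T\le C\sqrt{T\ln d}+CL\sqrt{Th\Lambda^3/k}.
$$

*If $k>s$, then with $B=\min\{L,s\}h\Lambda^3$ we also have*

$$
\mathcal V_T\le C\sqrt{T\ln d}+CLh\Lambda^4+C\Big(\frac{B^2LT}{k-s}\Big)^{1/3}.
$$

### 4.2 Lower Bounds

We embed a game with exponentially many experts into the sparse problem. Set $N=\lfloor e^{H/400}\rfloor$ and $K=24k$, and let $\Delta$ be the probability simplex in $\mathbb R^N$.

**Lemma 4.** *There are rank-$s$ projections $P_1,\dots,P_N$ for which $u_v=P_v/s\in\mathcal K_s$ and $Az=\sum_vz_vu_v$ have the following properties.*

1. *$\operatorname{Tr}(P_vP_w)\le 2s/25$ for $v\ne w$.*
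2. *$\|Az\|_1\ge\frac{23}{25}\|z\|_1$ whenever $z\in\mathbb R^N$ has at most $K/s$ non-zero entries.*
3. *For every projection $R$ of rank at most $k$, at most $K/s$ indices satisfy $\operatorname{Tr}(RP_v)\ge s/2$.*

These properties allow us to decode every sparse decision as a distribution over experts. For $a\in\{0,1\}^N$, define

$$
\phi_a(x)=\min_{q\in\Delta}\big\{\langle a,q\rangle+10\|x-Aq\|_{(K)}\big\}+5(1-\operatorname{Tr}x). \tag{2}
$$

**Lemma 5.** *The function $\phi_a$ is convex, $15$-Lipschitz and non-negative on $\mathcal K$, and $\phi_a(u_v)\le a_v$ for all $v$. For each $x$ of rank at most $k$, there is a $q^x\in\Delta$ such that $\phi_a(x)\ge\langle a,q^x\rangle$ for all $a$.*

A sparse decision therefore does no better than a randomly chosen expert. Smoothing (2) gives a bound for every $L$.

**Theorem 5.** *For all $L\in(0,\infty]$, we have $\mathcal V_T\ge c\min\{\delta T,\sqrt{HT},LH/k\}$.*

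When $k\le 3s/2$, a fixed smooth loss can keep the player near a single expert. Revealing the expert losses only in rare rounds then gives a stronger bound.

**Theorem 6.** *For $L<\infty$ and $k\le3s/2$, we have $\mathcal V_T\ge c\min\{\delta T,\delta\sqrt{HT},\Gamma\}$.*

## 5 Derived Results

### 5.1 First-Order Algorithms

The players in Theorems 2–4 are not efficient, and this cannot be avoided. A *query* returns the value and the gradient of a revealed loss at any point of $\mathbb X$, which may be dense.

**Theorem 7.** *Suppose that a player with decisions in $\mathcal K_k$ accesses the losses through at most $e^{H/20}$ queries in total. Then its expected regret is at least $\delta T/8$ on some constant sequence in $\mathcal F_L$.*

Hence, for $T\le e^{H/20}$, the minimax regret of such players is of order $\min\{T,\sqrt{T\ln d}+LT/k\}$. It is attained by rule (1), which uses one gradient per round, or by playing $0$.

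### 5.2 Stochastic Optimisation

Returning the decision of a uniformly random round preserves sparsity. Thus each regret bound in Section 4.1, divided by $T$, bounds the expected excess risk over $\mathcal K_s$ from $T$ independent samples. Conversely, sparse outputs remain expensive even if a sparse point minimises every sampled loss.

**Corollary 1.** *Consider an algorithm that maps $n\le H/400$ independent losses to a point of $\mathcal K_k$. There are a target $u\in\mathcal K_s$ and a distribution on $\mathcal F_\infty$ such that $u$ minimises every loss in the support over $\mathcal K$, and the expected excess risk of the algorithm is at least $1/60$.*

With dense outputs, $\mathcal O(\ln d)$ samples suffice for any fixed accuracy. For rank-one targets, the gap in sample complexity is therefore exponential.

### 5.3 $\ell_1$ and Nuclear Regularisation

A penalty $r(x)=\lambda_1\|x\|_1$ does not circumvent Theorems 5–7 or Corollary 1. As in Feldman (2016), replace $l_t$ by $l_t-\lambda_1\operatorname{Tr}$, which raises the Lipschitz constant by at most $\lambda_1$. The composite objective becomes $l_t(x)+\lambda_1(\|x\|_1-\operatorname{Tr}x)$. The added term is non-negative. It vanishes at the targets used in our proofs, since they are positive semidefinite.

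## 6 Conclusion

We have determined the regret of sparse and low-rank decisions in the geometry of exponentiated updates. For non-smooth losses, the logarithmic rate depends on dense decisions. For smooth losses, doubling the sparsity restores it up to an additive term, although improving on plain sampling takes exponentially many queries. The analysis leaves open the logarithmic factors in the smooth case, the exact order for $3s/2<k<2s$, and the range $k>c_0d$.

## Appendix A: Missing Proofs of Section 4.1

### A.1 Proof of Proposition 1

Given the past, $x_t'=x_t-(\zeta_1-y_t)/k$ is independent of $\zeta_1$. By symmetry of the samples and smoothness,

$$
\mathbb E\langle g_t,x_t-y_t\rangle=\mathbb E\langle\nabla l_t(x_t)-\nabla l_t(x_t'),\zeta_1-y_t\rangle\le 4L/k .
$$

Convexity gives $l_t(x_t)-l_t(u)\le\langle g_t,x_t-y_t\rangle+\langle g_t,y_t-u\rangle$. Sum over $t$ and apply (F1). ∎

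### A.2 Proof of Lemma 1

Additive constants do not affect the regret, so assume $l_t(0)=0$. By the Arzelà–Ascoli theorem, a finite set $\mathcal G\subset\mathcal F_L$ approximates every such loss within $1/(4T)$ uniformly on $\mathcal K$. By uniform continuity, there is a finite set $\mathcal X'\subseteq\mathcal X$ such that rounding a decision to $\mathcal X'$ changes any $f_t$ by at most $1/(2T)$.

Consider the finite zero-sum game between deterministic players with decisions in $\mathcal X'$ and sequences in $\mathcal G^T$. Against a distribution on sequences, minimising $\bar f_t$ over $\mathcal X'$ has expected regret at most $B+\frac12$. By von Neumann's minimax theorem, one randomised player achieves this bound on every sequence in $\mathcal G^T$. Rounding the observed losses to $\mathcal G$ costs at most another $\frac12$. ∎

### A.3 Proof of Theorem 2

*Vectors.* A random $k$-set contains a given $s$-set with probability $\binom ks/\binom ds\ge(k/(ed))^s$. By a union bound, some family of $M=\lceil 2s(ed/k)^s\ln d\rceil$ sets of size $k$ covers all $s$-sets. Run (F1) with subgradients on the coordinates of each set, and follow one of these copies at random according to (F2). The claim follows from $\ln M\le C(H+\ln d)$.

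*Matrices.* Since $\mathcal K_s\subseteq\mathcal K_k$, Lemma 1 reduces the claim to bounding $\mathbb E\sup_{u\in\mathcal K_s}Z_u$, where $Z_u=\sum_t(\bar l_t(u)-l_t(u))$. By Azuma's inequality, $Z_u-Z_v$ is sub-Gaussian with variance proxy $4T\|u-v\|_1^2$. Dudley's entropy bound and Lemma 8 give $\mathbb E\sup_uZ_u\le C\sqrt{Tsd}$. ∎

### A.4 Proof of Lemma 2

By scaling, let $M=1$. A non-negative $1$-smooth function satisfies $\|\nabla p\|_\infty^2\le2p$, so $\sqrt{p_t}$ is $2^{-1/2}$-Lipschitz. Hence $p_t\le2$ on $\mathcal K$ and $p_t\le9/2$ on $2\mathcal K$.

Take the finite set $\mathcal N\subset2\mathcal K$ from Lemma 8. For each $u\in\mathcal K$, fix a distribution on $\mathcal N$ with mean $u$. Let $\hat u_b$ be the average of the first $b$ terms of an independent sample from it. We write $\mathbb E'$ and $\mathbb P'$ for expectation and probability over this sample only.

*Step 1: approximation.* Changing one sample changes $Z=\sqrt{p_t(\hat u_b)}$ by at most $3/b$. The bounded differences inequalities give

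$$
\operatorname{Var}'Z\le\frac9{4b},\qquad \mathbb P'(|Z-\mathbb E'Z|>y)\le2e^{-2by^2/9}.
$$

Lemma 6 gives $|\mathbb E'Z^2-p_t(u)|\le9/(2b)$. Thus $|(\mathbb E'Z)^2-p_t(u)|\le 9/b$, and so $|\mathbb E'Z-\sqrt{p_t(u)}|\le3/\sqrt b$. With $\rho_b=7\sqrt{\Lambda/b}$, we obtain

$$
\mathbb P'\big(|Z-\sqrt{p_t(u)}|>\rho_b\big)\le T^{-3}.
$$

Define $p_{t,b}(v)=(\sqrt{p_t(v)}-\rho_b)_+^2$. Outside the exceptional event,

$$
0\le p_t(u)-p_{t,b}(\hat u_b)\le4\rho_b\sqrt{p_t(u)}.
$$

On that event, the difference is at most $9/2$ in absolute value. Choose $J$ with $2T^2\le2^J<4T^2$, so that $1\le J\le C\Lambda$. For all $b\le2^J$, it follows that

$$
\mathbb E'\big(p_t(u)-p_{t,b}(\hat u_b)\big)^2\le16\rho_b^2\big(p_t(u)+1/T\big). \tag{3}
$$

*Step 2: chaining.* For $b\in\{1,2,4,\dots,2^{J-1}\}$, let $Y_{t,b}(v,v')=p_{t,2b}(v')-p_{t,b}(v)$. Here $v$ and $v'$ range over the averages of $b$ and $2b$ elements of $\mathcal N$, respectively. There are at most $e^{Cbh}$ such pairs. Since $p_{t,1}=0$ on $2\mathcal K$, inequality (3) yields

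$$
\Big|p_t(u)-\sum_b\mathbb E'Y_{t,b}(\hat u_b,\hat u_{2b})\Big|\le\frac{C\sqrt\Lambda}{T},\qquad
\mathbb E'Y_{t,b}(\hat u_b,\hat u_{2b})^2\le64\rho_b^2\Big(p_t(u)+\frac1T\Big). \tag{4}
$$

Set $\lambda_b=\gamma/(64J\rho_b^2)$ and

$$
W_b=\max_{v,v'}\sum_t\Big(\bar Y_{t,b}-Y_{t,b}-\frac{\lambda_b}2\big(Y_{t,b}^2+\overline{Y_{t,b}^2}\big)\Big)(v,v').
$$

Lemma 7 gives $\mathbb EW_b\le Cbh/\lambda_b\le Ch\Lambda^2/\gamma$. For every $u$, the maximum defining $W_b$ dominates the average over $(\hat u_b,\hat u_{2b})$. Summing over $b$ and using (4), we obtain, simultaneously for all $u\in\mathcal K$,

$$
\sum_t\Big(\big(1-\tfrac\gamma2\big)\bar p_t(u)-\big(1+\tfrac\gamma2\big)p_t(u)\Big)\le\sum_bW_b+C\sqrt\Lambda .
$$

Divide by $1+\gamma/2$, use $\frac{1-\gamma/2}{1+\gamma/2}\ge1-\gamma$, and take expectations. ∎

### A.5 Proof of Lemma 3

The elements $g_t=\frac12(\nabla l_t(z_t)-\nabla\bar l_t(z_t))$ are martingale differences with $\|g_t\|_\infty\le1$. Feeding them to (F1) and taking expectations gives $\mathbb E\|\sum_tg_t\|_\infty\le C\sqrt{T\ln d}$. The terms of $\bar l_t^0-l_t^0$ that do not depend on $u$ have mean zero. Therefore

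$$
\mathbb E\sup_{u\in\mathcal K}\sum_t(\bar l_t^0-l_t^0)(u)\le C\sqrt{T\ln d}. \tag{5}
$$

For $i\ge0$, put $\theta_i=2^{1-i}\tau$ and

$$
\sigma_{t,i}(u)=\frac{l_t(z_t+\theta_i(u-z_t))-l_t(z_t+\theta_{i+1}(u-z_t))}{\theta_{i+1}},\qquad p_{t,i}=\sigma_{t,i}-\sigma_{t,i+1}.
$$

The $\sigma_{t,i}(u)$ are slopes of a convex function on adjacent intervals, and they decrease to $\langle\nabla l_t(z_t),u-z_t\rangle$. Hence $p_{t,i}\ge0$ on $\mathbb X$, and $p_{t,i}(z_t)=0$. The map $u\mapsto l_t(z_t+\theta(u-z_t))$ is $\theta^2L$-smooth. So $\sigma_{t,i}$ is $\frac52\theta_iL$-smooth, and $p_{t,i}$ is $M_i$-smooth with $M_i=8\tau L2^{-i}$.

Telescoping gives $l_t^{2\tau}=l_t(z_t)+\sum_{i\ge0}2^{-i-1}\sigma_{t,i}$ and $l_t^{\tau}=l_t(z_t)+\sum_{i\ge1}2^{-i}\sigma_{t,i}$. Equivalently,

$$
l_t^{2\tau}=l_t^0+\sum_{i\ge0}(1-2^{-i-1})p_{t,i},\qquad l_t^{\tau}=l_t^0+\sum_{i\ge0}(1-2^{-i})p_{t,i}.
$$

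Let $\gamma_i=\gamma2^{-i-1}$. Since $1-(1+\gamma)2^{-i-1}\le(1-2^{-i-1})(1-\gamma_i)$,

$$
\gamma\bar l_t^{\tau}+(1-\gamma)\bar l_t^{2\tau}-l_t^{2\tau}\le\bar l_t^0-l_t^0+\sum_{i\ge0}(1-2^{-i-1})\big((1-\gamma_i)\bar p_{t,i}-p_{t,i}\big).
$$

By Lemma 2, each $i\le\log_2T$ contributes at most $CM_ih\Lambda^3/\gamma_i\le C\tau Lh\Lambda^3/\gamma$ to the expected supremum. Since $p_{t,i}\le 2M_i$ on $\mathcal K$, the other indices contribute at most $\sum_{i>\log_2T}2TM_i\le C\tau L$. Adding (5) completes the proof. ∎

### A.6 Proof of Theorem 3

Let $\mathcal U_i$ be the compact set of convex combinations of at most $i$ points of $\mathcal U$. Let $z_{t,i}$ minimise $\bar f_t$ over $\mathcal U_i$, with value $F_{t,i}$, and let $l_{t,i}^\tau$ be the secant model with base point $z_{t,i}$. For $u\in\mathcal U$, the point $z_{t,i}+\tau(u-z_{t,i})$ lies in $\mathcal U_{i+1}$. The convexity of $r_t$ thus gives

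$$
F_{t,i+1}\le(1-\tau)F_{t,i}+\tau\big(\bar l_{t,i}^{\tau}(u)+r_t(u)\big).
$$

Choose $\tau=\tau_i=2/(i+3)$ and multiply by $w_i=(i+2)(i+3)/2$. Note that $w_i(1-\tau_i)=w_{i-1}$ and $w_i\tau_i=i+2$. Summing over $1\le i<m$ and using $w_0=3$ and $F_{t,1}\le\bar l_t(u)+r_t(u)$, we get

$$
w_{m-1}\big(F_{t,m}-r_t(u)\big)\le3\bar l_t(u)+\sum_{i=1}^{m-1}(i+2)\,\bar l_{t,i}^{\tau_i}(u).
$$

The coefficients on the right sum to $w_{m-1}$. Moreover, $\tau_1=\frac12$, $l_t=l_{t,1}^1$ and $l_t\ge l_{t,i}^{2\tau_i}$. Hence

$$
w_{m-1}\big(F_{t,m}-f_t(u)\big)\le6\Big(\tfrac12\bar l_{t,1}^{1/2}+\tfrac12\bar l_{t,1}^{1}-l_{t,1}^{1}\Big)(u)+\sum_{i=2}^{m-1}(i+2)\big(\bar l_{t,i}^{\tau_i}-l_{t,i}^{2\tau_i}\big)(u).
$$

Sum over $t$, and apply Lemma 3 with $\gamma=\frac12$ to the first term and with $\gamma=1$ to the others. Since $(i+2)\tau_i=2$, the expected supremum of the right-hand side is at most

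$$
Cw_{m-1}\sqrt{T\ln d}+CmLh\Lambda^4 .
$$

Divide by $w_{m-1}\ge m^2/2$ and apply Lemma 1. ∎

### A.7 Proof of Theorem 4

Write $F_t=\min_{\mathcal K_k}\bar l_t$ and let $u\in\mathcal K_s$. Both parts use Lemma 1.

*First bound.* Let $z_t$ minimise $\bar l_t$ over $\mathcal K$, and put $p_t=l_t-l_t^0$. Lemma 6 and first-order optimality give

$$
F_t\le\bar l_t(z_t)+2L/k\le\bar l_t^0(u)+2L/k .
$$

Also $F_t\le\bar l_t(u)$. Mixing these inequalities with weights $\gamma$ and $1-\gamma$ yields

$$
F_t-l_t(u)\le(\bar l_t^0-l_t^0)(u)+\big((1-\gamma)\bar p_t-p_t\big)(u)+2\gamma L/k .
$$

By (5) and Lemma 2,

$$
\mathcal V_T\le C\sqrt{T\ln d}+CLh\Lambda^3/\gamma+2\gamma LT/k .
$$

Take $\gamma=\sqrt{kh\Lambda^3/T}$ if this is at most $1$. Otherwise, the claim follows from Proposition 1.

*Second bound.* Let $z_t$ minimise $\bar l_t$ over $\mathcal K_s$, and let $j=k-s$ and $\tau\in(0,\frac12]$. Let $\hat u$ be the average of $j$ independent elements of $\mathcal K_1$ with mean $u$. Then $z_t+\tau(\hat u-z_t)\in\mathcal K_k$, so Lemma 6 gives

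$$
F_t\le(1-\tau)\bar l_t(z_t)+\tau\bar l_t^\tau(u)+2L\tau^2/j .
$$

Use $\bar l_t(z_t)\le\bar l_t(u)$ and put $p_t=l_t-l_t^{2\tau}$ to obtain

$$
F_t-l_t(u)\le\big(\tau\bar l_t^\tau+(1-\tau)\bar l_t^{2\tau}-l_t^{2\tau}\big)(u)+\big((1-\tau)\bar p_t-p_t\big)(u)+2L\tau^2/j .
$$

By Lemma 3 with $\gamma=\tau$, the first term contributes at most $C\sqrt{T\ln d}+CLh\Lambda^4$.

We bound the second term in two ways. The function $p_t$ is non-negative, is $2L$-smooth and vanishes at $z_t$, so Lemma 2 gives $CLh\Lambda^3/\tau$. It is also $2$-Lipschitz, so $p_t^2\le4p_t$ on $\mathcal K$. Apply Lemma 7 with $\lambda=\tau/4$ on a $1/T$-net of $\mathcal K_s$ from Lemma 8, and rearrange as at the end of A.4. This gives $Csh\Lambda/\tau$. Consequently,

$$
\mathcal V_T\le C\sqrt{T\ln d}+CLh\Lambda^4+CB/\tau+2LT\tau^2/j .
$$

Choose $\tau=\min\{\frac12,(Bj/(LT))^{1/3}\}$ and note that $B\le Lh\Lambda^3$. ∎

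## Appendix B: Missing Proofs of Section 4.2 and Theorem 1

### B.1 Proof of Lemma 4

Draw $P_1,\dots,P_N$ independently and uniformly among the rank-$s$ projections. Consider distinct indices $v_1,\dots,v_n$ with $ns\le K$. Let $\Pi_i$ project onto the sum of the ranges of $P_{v_1},\dots,P_{v_i}$, with $\Pi_0=0$, and put $o_i=\operatorname{Tr}(\Pi_{i-1}P_{v_i})$. Applying Lemma 9 conditionally $n$ times, followed by Markov's inequality, gives

$$
\mathbb P\Big(\sum_{i\le n}o_i>\frac{ns}{25}\Big)\le e^{-nH/100+nH/400}.
$$

There are at most $e^{nH/400}$ ordered tuples of length $n$, and $\sum_{n\ge1}e^{-nH/200}<1$. We can therefore fix projections such that every admissible tuple satisfies

$$
\sum_{i\le n}o_i\le ns/25. \tag{6}
$$

The case $n=2$ is property 1.

For property 2, order the support of $z$ by decreasing $|z_v|$, and put $S=\sum_i\operatorname{sgn}(z_{v_i})(\Pi_i-\Pi_{i-1})$. Then $\|S\|_\infty\le1$. We have $(\Pi_{i'}-\Pi_{i'-1})P_{v_i}=0$ for $i'>i$ and $\operatorname{Tr}((\Pi_i-\Pi_{i-1})P_{v_i})=s-o_i$. It follows that

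$$
\|Az\|_1\ge\operatorname{Tr}(S\,Az)\ge\sum_i|z_{v_i}|\Big(1-\frac{2o_i}s\Big)\ge\frac{23}{25}\|z\|_1 .
$$

The last step is summation by parts, using (6) for every prefix.

For property 3, suppose that $n=\lfloor K/s\rfloor$ indices satisfy the inequality. Note that $ns>23k$. A sum of these projections with random signs has mean squared Frobenius norm $ns$. Fix signs for which this sum $Z$ has $\|Z\|_2^2\le ns$. By property 2,

$$
\tfrac{23}{25}ns\le\|Z\|_1\le\|RZ\|_1+\|(I-R)ZR\|_1+\|(I-R)Z(I-R)\|_1\le2\sqrt{kns}+\tfrac12ns .
$$

This implies $ns\le(100/21)^2k<23k$, a contradiction. ∎

### B.2 Proof of Lemma 5

The claims in the first sentence follow directly from (2). Fix $x$ of rank at most $k$, and put

$$
\mathcal C=\{v:\operatorname{Tr}(R_xP_v)\ge s/2\},\qquad \kappa(q)=2\|x-Aq\|_{(K)}+1-\operatorname{Tr}x .
$$

Then $\phi_a(x)=\min_q\{\langle a,q\rangle+5\kappa(q)\}$. For $q\in\Delta$,

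$$
\|x-Aq\|_{(K)}\ge\operatorname{Tr}\big(R_x(x-Aq)\big)\ge\operatorname{Tr}x-1+\tfrac12\|q_{\mathcal C^c}\|_1 .
$$

Therefore

$$
\kappa(q)\ge\|x-Aq\|_{(K)}+\tfrac12\|q_{\mathcal C^c}\|_1. \tag{7}
$$

Let $q^x$ be the lexicographically first minimiser of $\kappa$, and let $z=q-q^x$. By property 3, $|\mathcal C|\le K/s$, so $Az_{\mathcal C}$ has rank at most $K$. Property 2 gives

$$
\tfrac{23}{25}\|z_{\mathcal C}\|_1\le\|Az_{\mathcal C}\|_{(K)}\le\|Az\|_{(K)}+\|z_{\mathcal C^c}\|_1 .
$$

Together with (7), this yields

$$
\|z\|_1\le\tfrac{25}{23}\|Az\|_{(K)}+\tfrac{48}{23}\|z_{\mathcal C^c}\|_1\le5\big(\kappa(q)+\kappa(q^x)\big)\le10\kappa(q).
$$

The entries of $z$ sum to zero, so $\langle a,z\rangle\ge-\frac12\|z\|_1\ge-5\kappa(q)$. Thus $\langle a,q\rangle+5\kappa(q)\ge\langle a,q^x\rangle$ for every $q\in\Delta$. ∎

### B.3 Proof of Theorem 5

Write $\phi_a=\psi_a+5(1-\operatorname{Tr})$. The function $\psi_a$ is $10$-Lipschitz in $\|\cdot\|_1$ and $10\sqrt K$-Lipschitz in $\|\cdot\|_2$. For $\eta\le1/15$, define

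$$
l_a(x)=\min_y\Big\{\eta\psi_a(y)+\frac L2\|x-y\|_2^2\Big\}+5\eta(1-\operatorname{Tr}x),
$$

with $l_a=\eta\phi_a$ if $L=\infty$. The Moreau envelope preserves convexity and Lipschitz constants, and its gradient is $L$-Lipschitz in $\|\cdot\|_2$. Since $\|\cdot\|_\infty\le\|\cdot\|_2\le\|\cdot\|_1$, we have $l_a\in\mathcal F_L$. The Lipschitz bound in $\|\cdot\|_2$ also gives

$$
\eta\phi_a-1200\eta^2k/L\le l_a\le\eta\phi_a .
$$

Use the losses $l_{a_t}$ for independent uniform $a_t\in\{0,1\}^N$. By Lemma 5, the player's expected loss in each round is at least $\eta/2-1200\eta^2k/L$. Let $\mu=\min\{T,\sqrt{HT}\}$. By (F3), the best $u_v$ has expected total loss at most $\eta(T/2-c\mu)$. Hence

$$
\mathcal V_T\ge c\eta\mu-1200\eta^2kT/L .
$$

Taking $\eta$ to be a small constant times $\min\{1,L\mu/(kT)\}$ gives

$$
\mathcal V_T\ge c\min\Big\{\mu,\frac{L\mu^2}{kT}\Big\}=c\min\Big\{\delta T,\sqrt{HT},\frac{LH}k\Big\}. \qquad ∎
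$$

### B.4 Proof of Theorem 6

Let $j=k-s\le s/2$, $\delta_0=\min\{1,L/s\}\ge\delta$ and $\lambda=\max\{1,L/s\}$. Then $\delta_0\lambda s=L$.

*Step 1: the losses.* The Euclidean norm $|e|=(s\|e\|_2^2+(\operatorname{Tr}e)^2)^{1/2}$ satisfies $|e|^2\le2s\|e\|_1^2$. Define

$$
\chi(x)=\min\big\{\|e\|_1+\lambda|e'|^2:\ x=Aq+e+e',\ q\in\Delta\big\}.
$$

This is a Moreau envelope, with respect to $|\cdot|$, of the $\|\cdot\|_1$-distance to $A\Delta$. It is convex, $1$-Lipschitz and $4\lambda s$-smooth, and $\chi(u_v)=0$. For $a\in\{0,1\}^N$, define

$$
b_a(x)=\max_{q\in\Delta}\Big\{\langle sAq,x\rangle+\frac{\langle a,q\rangle}4-\frac{\|sAq\|_2^2}{4s}\Big\}+\frac14-\operatorname{Tr}x .
$$

The maximum is the conjugate of a $\frac1{2s}$-strongly convex function of $G=sAq$, and $0\preceq G\preceq I$. So $b_a$ is convex and $2s$-smooth. Its gradient has the form $G-I$, so it is $1$-Lipschitz. Choosing the vertex $w$ of $\Delta$ gives

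$$
b_a(x)\ge a_w/4-\operatorname{Tr}((I-P_w)x). \tag{8}
$$

We also have $b_a(u_w)\le a_w/4$. Indeed, put $\omega=1-\langle G,u_w\rangle$. Property 1 gives $\omega\ge(1-q_w)/2$, and the Cauchy–Schwarz inequality gives $\|G\|_2^2\ge s(1-2\omega)$. Each $q$ therefore yields a value of at most $a_w/4+(1-q_w)/4-\omega/2\le a_w/4$.

*Step 2: a sparse decision is tied to one expert.* We claim that each $x\in\mathcal K_k$ has an index $w$ with

$$
\operatorname{Tr}((I-P_w)x)\le C_1\Big(\chi(x)+\sqrt{\frac{j\chi(x)}{\lambda s}}\Big) \tag{9}
$$

for an absolute constant $C_1\ge1$.

Take an optimal decomposition $x=Aq+e+e'$, and write $E=\|e\|_1$, $D=|e'|$ and $R=R_x$. Let $w$ maximise $\operatorname{Tr}(RP_w)$, and put $P=P_w$. For $v\ne w$, property 1 gives

$$
2\operatorname{Tr}(RP_v)\le\|R\|_2\|P_v+P\|_2\le\sqrt{1.5s\cdot2.16s}=1.8s .
$$

Since $(I-R)x=0$, it follows that

$$
0.1(1-q_w)\le\operatorname{Tr}((I-R)Aq)=-\operatorname{Tr}((I-R)(e+e'))\le E+3D .
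$$

Thus $x=u_w+e+y$, where $y=e'+Aq-u_w$ satisfies $\sqrt s\|y\|_2\le C(E+D)$.

Let $\beta=\|(I-R)P\|_2/\sqrt s\le1$. Then

$$
\beta^2=\operatorname{Tr}(P(I-R)u_w)=-\operatorname{Tr}(P(I-R)(e+y))\le C(E+\beta D),
$$

so $\beta^2\le C(E+D^2)$. Furthermore,

$$
\|(I-P)R\|_2^2=\operatorname{Tr}R-\operatorname{Tr}(PR)\le j+s\beta^2 .
$$

Using $x=Rx$ and $u_w(I-P)=0$, we obtain

$$
\begin{aligned}
\operatorname{Tr}((I-P)x)&=\operatorname{Tr}((I-P)R(e+y))\\
&\le E+(\sqrt{j/s}+\beta)\sqrt s\|y\|_2\\
&\le C\big(E+D^2+D\sqrt{j/s}\big).
\end{aligned}
$$

This proves (9), because $\chi(x)=E+\lambda D^2$ and $\lambda\ge1$.

*Step 3: the regret.* Let the $a_t$ be uniform on $\{0,1\}^N$ and the $\xi_t$ be Bernoulli with mean $\pi\le1/(2C_1)$, all independent. Set

$$
l_t=\frac{\delta_0}6(\chi+\xi_tb_{a_t})\in\mathcal F_L .
$$

By (8) and (9), every $x\in\mathcal K_k$ satisfies

$$
\chi(x)+\pi\,\mathbb Eb_{a_t}(x)\ge\frac\pi8+\frac{\chi(x)}2-\pi C_1\sqrt{\frac{j\chi(x)}{\lambda s}}\ge\frac\pi8-\frac{C\pi^2j}{\lambda s}.
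$$

Condition on the $\xi_t$ and apply (F3) with $n=\sum_t\xi_t$ to the targets $u_v$. If $\pi T\ge1$, then $n\ge\pi T/2$ with probability at least $\frac12$. Otherwise, $n\ge1$ with probability at least $\pi T/2$. In both cases,

$$
\mathcal V_T\ge\delta_0\Big(c\min\{\pi T,\sqrt{\pi HT}\}-\frac{C\pi^2jT}{\lambda s}\Big).
$$

Let $\pi_0=\min\{1,(\lambda s/j)^{2/3}(H/T)^{1/3}\}$, with $\pi_0=1$ if $j=0$, and let $\mu=\min\{\pi_0T,\sqrt{\pi_0HT}\}$. Then $\pi_0^2jT/(\lambda s)\le\mu$. Taking $\pi$ to be a small constant times $\pi_0$ gives $\mathcal V_T\ge c\delta_0\mu$.

If $T\le H$, then $\pi_0=1$ and $\mu=T$. If $T>H$, then $\pi_0\ge H/T$, and

$$
\delta_0\mu=\delta_0\sqrt{\pi_0HT}=\min\big\{\delta_0\sqrt{HT},\ (\delta_0^2H^2LT/j)^{1/3}\big\}. \qquad ∎
$$

### B.5 Proof of Theorem 1

*Lower bounds.* Take linear losses whose gradients are diagonal with independent random signs. The player's expected loss is zero, so (F3) gives $\mathcal V_T\ge c\mathcal D_T$. Combine this with Theorem 5 and, when $k\le3s/2$ and $L<\infty$, with Theorem 6. The two theorems combine because $\min\{\alpha,\beta+\Gamma\}\le\min\{\alpha,\beta\}+\min\{\alpha,\Gamma\}$ for non-negative numbers.

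*Upper bounds.* Playing $0$ gives $\mathcal V_T\le T$. With Theorem 2, this proves part 1. It also allows us to replace $\sqrt{T\ln d}$ by $\mathcal D_T$ in every upper bound. For part 2, we check the three terms of $\mathcal P_T$.

- The term $\delta T$ follows from Proposition 1 and $\mathcal V_T\le T$.
- For $k\ge2s$, the term $LH/k+\Gamma$ follows from Theorem 3 with $\mathcal U=\mathcal K_s$ and $m=\lfloor k/s\rfloor$. For $s<k<2s$, it follows from the second bound of Theorem 4, since $B\le2\delta sh\Lambda^3$.
- The term $\delta\sqrt{HT}$ follows from Theorem 2 if $L\ge k$, and from the first bound of Theorem 4 if $L<k<2s$. In the remaining case it is redundant, since it is at least $\min\{\delta T,LH/k\}$. ∎

## Appendix C: Missing Proofs of Section 5

### C.1 Proof of Theorem 7

Let $\mathcal G$ be the set of symmetric $G\in\mathbb X$ with $0\preceq G\preceq I$ and $\operatorname{Tr}G\le k$. For a rank-$s$ projection $P$, or for $P=0$, define

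$$
\psi_P(x)=\max\Big\{\langle G,x\rangle-\frac{\|G\|_2^2}{2k}:\ G\in\mathcal G,\ \operatorname{Tr}(GP)\le\frac s4\Big\}-\operatorname{Tr}x .
$$

The maximiser $G_P(x)$ is unique, and $\nabla\psi_P(x)=G_P(x)-I$. The function $\psi_P$ is convex, $1$-Lipschitz and $k$-smooth, so $\delta\psi_P\in\mathcal F_L$. For $P$ of rank $s$, the definition gives the following.

- We have $\psi_P(P/s)\le-\frac34$, and $\psi_P\ge-1$ on $\mathcal K$.
- If $x\in\mathcal K_k$ and $\operatorname{Tr}(R_xP)\le s/4$, the choice $G=R_x$ gives $\psi_P(x)\ge-\frac12$.
- If $\operatorname{Tr}(G_0(x)P)\le s/4$, then $\psi_P$ and $\psi_0$ have the same value and gradient at $x$.

Draw $P$ uniformly. By Lemma 9 and Markov's inequality, $\mathbb P(\operatorname{Tr}(GP)>s/4)\le e^{-0.06H}$ for each fixed $G\in\mathcal G$.

Fix the player's random seed and a round $t$, and run the player on the constant sequence $\delta\psi_0$. The queries and the decision $x_t$ of this run do not depend on $P$. Except with probability $(e^{H/20}+1)e^{-0.06H}\le\frac14$, the run on $\delta\psi_P$ is identical and $\psi_P(x_t)\ge-\frac12$. The expected regret against $P/s$ in round $t$ is thus at least

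$$
\delta\Big(\frac34\cdot\frac14-\frac14\cdot\frac14\Big)=\frac\delta8 .
$$

Sum over $t$, average over the seed, and fix a $P$ that attains at least the average. ∎

### C.2 Proof of Corollary 1

Under the $v$-th distribution, the loss is $\phi_a/15$, where $a_v=0$ and the other entries of $a$ are independent fair bits. By Lemma 5, each such loss attains its minimum over $\mathcal K$, namely $0$, at $u_v$. The same lemma shows that the risk of $x\in\mathcal K_k$ is at least $(1-q^x_v)/30$.

The law of $n$ sampled bit vectors has density at most $2^n$ with respect to the uniform law. The output $x$ therefore satisfies

$$
\frac1N\sum_v\mathbb E_v[q^x_v]\le\frac{2^n}N\,\mathbb E_{\mathrm{unif}}\Big[\sum_vq^x_v\Big]=\frac{2^n}N\le\frac12 .
$$

For some $v$, the expected excess risk is at least $1/60$. ∎

## Appendix D: Technical Lemmata

**Lemma 6.** *Let $p$ be $M$-smooth, and let $\zeta_1,\dots,\zeta_b$ be independent with mean $u$ and $\|\zeta_i-u\|_1\le\rho$. Then $|\mathbb E\,p(\frac1b\sum_i\zeta_i)-p(u)|\le M\rho^2/(2b)$.*

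*Proof.* Let $S_i=u+\frac1b\sum_{i'\le i}(\zeta_{i'}-u)$. The first-order term of $p(S_i)-p(S_{i-1})$ has mean zero, and the remainder is at most $M\rho^2/(2b^2)$ in absolute value. Sum over $i$. ∎

**Lemma 7.** *For $n$ adapted real sequences $Y_t(1),\dots,Y_t(n)$ and $\lambda>0$,*

$$
\mathbb E\max_{i\le n}\sum_t\Big(\bar Y_t-Y_t-\frac\lambda2\big(Y_t^2+\overline{Y_t^2}\big)\Big)(i)\le\frac{\ln n}\lambda .
$$

*Proof.* We have $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. This follows from $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ and from $e^x\le1+x+x^2/2$ for $x\le0$. Take $x=-\lambda Y_t$, pass to conditional expectations, and use $1+y\le e^y$. This shows that the exponential of $\lambda$ times each summand has conditional mean at most $1$. Each of the $n$ sums $Z_i$ therefore has $\mathbb Ee^{\lambda Z_i}\le1$, and Jensen's inequality gives the claim. ∎

**Lemma 8.** *There is a set $\mathcal N\subset2\mathcal K$ with $\mathcal K\subseteq\operatorname{conv}\mathcal N$ and $\ln|\mathcal N|\le Ch$. For $\varepsilon\le1$, the set $\mathcal K_s$ has an $\varepsilon$-net in $\|\cdot\|_1$ whose cardinality has logarithm at most $Csh\ln(e/\varepsilon)$.*

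*Proof.* For vectors, let $\mathcal N$ consist of the signed basis vectors. A volume argument gives a net of size $\binom ds(3/\varepsilon)^s$.

For matrices, let $\mathcal N$ consist of the matrices $2ab^\top$, with $a,b$ in a $\frac14$-net of the unit sphere of size at most $9^d$. Then $\max_{\zeta\in\mathcal N}\langle g,\zeta\rangle\ge\|g\|_\infty$ for every $g$, which gives the inclusion. Each $u\in\mathcal K_s$ equals $XY^\top$ with $X,Y\in\mathbb R^{d,s}$ in the Frobenius unit ball. For such factors,

$$
\|XY^\top-X'Y'^\top\|_1\le\|X-X'\|_2+\|Y-Y'\|_2 .
$$

Covering both factors gives a net of size $(6/\varepsilon)^{2sd}$. ∎

**Lemma 9.** *Let $P$ be a uniformly random rank-$s$ projection. Let $G\in\mathbb X$ be symmetric with $0\preceq G\preceq I$ and $\operatorname{Tr}G\le24k$. Then*

$$
\mathbb E\exp\Big(\frac H{4s}\operatorname{Tr}(GP)\Big)\le e^{H/400}.
$$

*Proof.* For vectors, let $\theta=\frac14\ln(d/k)$. The moment generating function for sampling without replacement is at most that for sampling with replacement (Hoeffding, 1963, Theorem 4). The expectation is therefore at most

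$$
\big(1+e^\theta\operatorname{Tr}G/d\big)^s\le\exp\big(24s(k/d)^{3/4}\big).
$$

For matrices, realise $P$ as the projection onto the columns of a standard Gaussian matrix $X\in\mathbb R^{d,s}$. Rotational invariance gives $\mathbb E[XX^\top\mid P]=dP$. By Jensen's inequality and the bound $1-g/2\ge2^{-g}$ on $[0,1]$, the expectation is at most

$$
\mathbb Ee^{\operatorname{Tr}(GXX^\top)/4}=\det(I-G/2)^{-s/2}\le2^{12sk}.
$$

Both bounds are at most $e^{H/400}$ when $c_0$ is small enough. ∎
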